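\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\logit}{\operatorname{logit}}

\title{\bf Variational Graph Estimates That Are Minimax for Every Configuration of the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted pseudo-likelihood method of Dasgupta et al.\ (2023) estimates a Gaussian graph for each subject by borrowing from subjects with similar covariates. For $n$ subjects, $p$ nodes, degree $s$ and a scalar covariate with a smooth positive density, they bound its variational risk by $s\log(np)/n+sn^{-3/5}$ and conjecture that the second term cannot be improved. We disprove the conjecture, and we determine the optimal risk with no assumption on the location of the covariates $z_1,\dots,z_n$. At every point $z$, the minimax squared error for the coefficients of a node has the order of the largest value of $g(z)^2$ over smooth scalar functions with $\sum_i g(z_i)^2\le s\log(ep/s)$. A mean-field spike-and-slab approximation attains this value, without tempering or global optimization, when its bandwidth and local degree are chosen from the orthogonal polynomials of the covariates. Under the original assumptions the minimax rate is $\min\{s^{1/5}(H/n)^{4/5},(H/n)^{2/3}\}$ with $H=s\log(ep/s)$. It is attained for all subjects simultaneously and without knowledge of $s$.
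\end{abstract}

\section{Introduction}
A Gaussian graphical model records which pairs among $p$ variables remain dependent after conditioning on the rest. When subjects differ in age, dose or a genomic marker, the graph may change with that covariate. Given covariates $z_1,\dots,z_n\in[0,1]$, suppose that we observe independent vectors
\begin{equation}\label{model}
x_i\sim\cN_p\{0,\Sigma(z_i)\},\qquad \Sigma(z)=\Omega(z)^{-1}.
\end{equation}
The neighbors of node $j$ at $z$ are the nonzero coordinates of the regression vector $\beta_j(z)=-\Omega_{-j,j}(z)/\Omega_{jj}(z)$. Each node has at most $s$ neighbors at each $z$, and they may change with $z$.

How well the graph of one subject can be learned depends on where the other subjects lie. Covariates may be evenly spread, tied at a few levels, or grouped in unequal clusters with gaps between them. This article finds the best attainable accuracy in all of these cases at once.

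\subsection{Current Literature}
Dasgupta et al.\ (2023) introduced the weighted pseudo-likelihood (W-PL) method. It fits a kernel-weighted spike-and-slab regression for each node and subject by mean-field variational inference. Their Theorem 1 treats twice differentiable coefficients and covariates sampled from a smooth positive density. For a likelihood tempered by $\alpha<1$, it bounds a R\'enyi-type risk, uniformly over nodes and subjects, by a multiple of
\begin{equation}\label{old}
\frac{s\log(np)}{n}+\frac{s}{n^{3/5}}.
\end{equation}
The risk is measured from a Kullback--Leibler projection of the truth. They conjecture that the second term is unavoidable for continuous covariates.

Frequentist kernel methods for this model go back to Zhou et al.\ (2010). Wang and Kolar (2014) obtain an averaged squared error of order $n^{-4/5}\log p$ per nonzero entry, under a common sparse support and an irrepresentable condition. Lu et al.\ (2018) prove uniform rates $M^2\{\log(np)/n\}^{2/5}$ in the entrywise norm and $Ms\{\log(np)/n\}^{2/5}$ in the matrix $\ell_1$ norm, together with minimax lower bounds for their class. Here $M$ bounds the matrix $\ell_1$ norm of $\Omega(z)$, which can be of order $\sqrt s$ even when the eigenvalues are bounded. These rates give a squared error of $M^3s\{\log(np)/n\}^{4/5}$ per column. Related theory covers sparse varying coefficient regression (Klopp and Pensky, 2015; Lee and Mammen, 2016; Chen and He, 2018; Ghosh et al., 2025), neural network estimates of graphs (Lin et al., 2025) and locally sparse time series (Bodelet et al., 2026). To our knowledge, none of this work identifies the minimax risk for a given, possibly irregular, set of covariates.

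For scalar Gaussian regression over a convex class, that risk is given by a modulus of continuity (Donoho and Liu, 1991; Donoho, 1994). Design-dependent local polynomial windows are studied by Spokoiny (1998) and Ga\"iffas (2005). The modulus theory does not apply directly to \eqref{model}. The sparse class is not convex, the predictors have an unknown covariance that changes with $z$, and the optimal linear weights can be negative, so that they do not define a pseudo-likelihood.

\subsection{Proposed formulation}
Suppose that $\|\beta_j^{(a)}(z)\|_2\le B_a$ for $a=1,\dots,\nu$, and put $B_0=1$. Our results are expressed through the scalar modulus
\begin{equation}\label{modulus}
\omega(z;H)=\sup\Big\{g(z):\ \|g^{(a)}\|_\infty\le B_a\ (0\le a\le\nu),\ \ \sum_{i=1}^n g(z_i)^2\le H\Big\},
\end{equation}
where $g:[0,1]\to\mathbb R$ is $\nu$ times differentiable. We keep the spike-and-slab prior and the parallel structure of W-PL. We scale the weights to be at most one, and we let the covariates determine both the bandwidth and the degree of a local polynomial.

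\noindent{\bf Optimality for every design:} For all $n,p,s$, all covariates and every $z$, the minimax squared error for $\beta_j(z)$ is of order $\omega\{z;s\log(ep/s)\}^2$, and the variational estimate attains it (Theorems \ref{upper} and \ref{lower}). The constants do not depend on the covariates, and no logarithmic factor is lost.

\noindent{\bf The conjecture:} For the estimator and loss of Dasgupta et al., the second term of \eqref{old} can be deleted (Proposition \ref{literal}). That loss can be negative, however, so we work with the Euclidean distance to the true coefficients. Under their assumptions the exact Euclidean rate has two regimes and is at most of order $s\{\log(np)/n\}^{4/5}$ (Corollary \ref{random}). Away from the boundary, a suitably tuned version of their local constant fit already attains it (Proposition \ref{constant}).

Section 2 constructs the pseudo-likelihood and Section 3 its variational approximation. Section 4 states the risk bounds. Assumptions, proofs and auxiliary results are in Appendices A, B and C.

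\section{A design-adapted weighted pseudo-likelihood approach}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $|b|_0$ for the number of nonzero rows of a matrix $b$. Put
\[
h(m)=m\log(ep/m),\qquad h(0)=0,\qquad L=\log(ep/s).
\]
The method uses the quantities $s,\kappa,B_1,\dots,B_\nu$ of Assumption T, where $\kappa$ bounds the eigenvalues of $\Sigma(z)$ and $\Omega(z)$. It also uses a level $H\ge h(s)$, a large constant $A\ge1$, and arbitrary fixed $\sigma,\sigma_\beta>0$. The working variance $\sigma^2$ need not equal any residual variance.

Fix a target $z\in[0,1]$. For a bandwidth $\tau>0$ let
\[
t_i=(z_i-z)/\tau,\qquad w_i=(1-t_i^2)_+,\qquad N=\sum_iw_i,
\]
and define
\[
M_a(\tau)^2=\min\Big\{\sum_iw_iP(t_i)^2:\ P\text{ is a monic polynomial of degree }a\Big\}.
\]
Thus $M_0^2=N$, and $M_a$ measures the information in the window about a term of degree $a$.

\begin{lemma}\label{window}
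For all covariates and every $z$, there are $\tau>0$ and $D\in\{0,\dots,\nu\}$ such that
\begin{equation}\label{balance}
\epsilon:=B_D\tau^D=\min_{0\le a\le\nu}B_a\tau^a,\qquad \epsilon^2M_D^2\le AH\le\epsilon^2M_{D-1}^2 .
\end{equation}
The last inequality is omitted when $D=0$.
\end{lemma}

The proof finds such a pair by at most one scalar root search. Fix the pair. If $D=0$, the data say too little about $\beta_j(z)$ and we report the point mass at zero. Let $P_a$ be the monic polynomial attaining $M_a$, for $0\le a\le D$. For $D\ge1$ set
\[
\psi(t)=\sqrt N\,\{P_0(t)/M_0,\dots,P_{D-1}(t)/M_{D-1}\}^\T,\qquad \psi_i=\psi(t_i).
\]
The $P_a$ are orthogonal for the weights $w_i$, so $\sum_iw_i\psi_i\psi_i^\T=NI_D$.

For node $j$, we model $\beta_j(z+\tau t)$ by $b\psi(t)$, where $b$ has rows $b_k\in\mathbb R^D$, $k\ne j$. The pseudo-likelihood is $\exp\{-\cL(b)/(2\sigma^2)\}$ with
\[
\cL(b)=\sum_iw_i\,(x_{ij}-x_{i,-j}^\T b\psi_i)^2 .
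\]
Under the prior $p_0$ the rows are independent, with
\begin{equation}\label{prior}
b_k\sim\pi\,\cN(0,\sigma^2\sigma_\beta^2I_D)+(1-\pi)\delta_0,\qquad \logit\pi=\tfrac D2\log N-AL .
\end{equation}
The term $\frac D2\log N$ cancels the determinant contributed by the Gaussian slab. For $D=1$ we have $\psi\equiv1$, and the likelihood and prior take the form used by Dasgupta et al.

\section{Block mean-field variational inference}
We use the block version of the family of Carbonetto and Stephens (2012),
\[
q=\bigotimes_{k\ne j}\{\gamma_k\cN(\mu_k,S_k)+(1-\gamma_k)\delta_0\},
\]
and the negative evidence lower bound
\[
F(q)=\E_q\cL(b)/(2\sigma^2)+\KL(q\|p_0).
\]
Let $G_k=\sum_iw_ix_{ik}^2\psi_i\psi_i^\T$. The optimal slab covariance is $S_k=\sigma^2(G_k+\sigma_\beta^{-2}I)^{-1}$ whatever the other parameters are, and we fix it at this value. The remaining coordinate updates are
\begin{align*}
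\mu_k&=\sigma^{-2}S_k\sum_iw_ix_{ik}\psi_i\Big(x_{ij}-\sum_{m\ne j,k}x_{im}\gamma_m\mu_m^\T\psi_i\Big),\\
\logit\gamma_k&=\logit\pi+\tfrac12\mu_k^\T S_k^{-1}\mu_k-\tfrac12\log\det(I+\sigma_\beta^2G_k).
\end{align*}

We initialize by iterative hard thresholding (Jain et al., 2014; Liu and Barber, 2020). Let $K=\min\{p-1,\lceil257\kappa^4\rceil\nu s\}$, and let $\mathcal T_K$ keep the $K$ rows of largest norm and set the others to zero. Starting from $b=0$, apply
\begin{equation}\label{iht}
b\leftarrow\mathcal T_K\{b-\nabla\cL(b)/(4\kappa N)\}
\end{equation}
a total of $T=1+\lceil8\kappa^2\log N\rceil$ times, and call the result $b^1$. Let $q^1$ have $\mu_k=b^1_k$ and $\gamma_k=1\{b_k^1\ne0\}$.

A \emph{variational estimate} is any member $\hat q$ of the family with $F(\hat q)\le F(q^1)$. This includes the global minimizer, and every iterate of sequential coordinate updates started at $q^1$. We write $\hat q_{j,z}$ for the law of $b\psi(0)$ under $\hat q$. Tempering by a fixed $\alpha\in(0,1)$ only changes $\sigma$ and $\sigma_\beta$, so it is covered as well.

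\section{Variational risk bounds}
We measure accuracy by
\[
\mathcal R(z)=\max_{1\le j\le p}\int\|\beta-\beta_j(z)\|^2\,\hat q_{j,z}(d\beta).
\]
Positive constants $c,C$ may change from line to line. In the lemmas and theorems they depend only on $\kappa,\nu,\sigma,\sigma_\beta$, unless stated otherwise. In the corollaries and propositions they, and the constants implicit in $\asymp$, may also depend on $A$ and on the other constants in the hypotheses.

\subsection{Arbitrary covariates}
The modulus has an explicit equivalent, which is a variance plus a squared interpolation error.

\begin{lemma}\label{formula}
For $(\tau,D)$ satisfying \eqref{balance}, let
\[
r(z)=AH\sum_{a<D}\frac{P_a(0)^2}{M_a^2}+\epsilon^2P_D(0)^2 .
\]
Then $\omega(z;H)^2/5\le r(z)\le CA\,\omega(z;H)^2$.
\end{lemma}

\begin{theorem}\label{upper}
There are constants $A_0$ and $C_*$ with the following property. Let Assumption T hold, let $A\ge A_0$ and $H\ge h(s)$, and let $z,z_1,\dots,z_n\in[0,1]$ be arbitrary. With probability at least $1-e^{-3H}$, all variational estimates satisfy
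\[
\mathcal R(z)\le C_*r(z)\le CA\,\omega(z;H)^2,
\]
and $\sum_k\gamma_k\le CH/L$ for every node. For $H=h(s)+\log n$, these bounds hold at all of $z_1,\dots,z_n$ simultaneously with probability at least $1-(np)^{-2}$.
\end{theorem}

\begin{theorem}\label{lower}
For every node $j$ and all $z,z_1,\dots,z_n\in[0,1]$,
\[
\inf_{\hat\beta}\ \sup_{\Omega}\ P\Big[\|\hat\beta-\beta_j(z)\|\ge\frac{\omega\{z;h(s)\}}{400}\Big]\ge\frac25 ,
\]
where the supremum is over Assumption T. With a smaller positive constant in place of $1/400$, the same holds for the supremum over Assumption S.
\end{theorem}

Assumption S collects the conditions that Dasgupta et al.\ place on $\Omega$. By Jensen's inequality, Theorem \ref{lower} also bounds the integrated loss of any data-dependent distribution. With $H=h(s)$, the two theorems therefore match at every point, for every design and for all $n,p,s$. Dasgupta et al.\ assume that $n$ is at most a power of $p$. In that case $h(s)+\log n\asymp h(s)$, so the simultaneous bound is optimal for each subject separately.

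Theorem \ref{upper} also controls the estimated graph. Since $\sum_k(1-\gamma_k)\beta_{jk}(z)^2\le\mathcal R(z)$, every coefficient with $\beta_{jk}(z)^2>2C_*r(z)$ has inclusion probability above $1/2$. At most $CH/L$ coefficients per node exceed that threshold.

Knowledge of $s$ can be removed by the method of Lepski (1990). Under Assumption S, run the procedure for each $k\in\{\min(2^i,p-1):i\ge0\}$, with $k$ in place of $s$ and $H=h(k)+\log n$. Denote the output by $\hat q^{\,k}_{j,z}$, its mean by $m_k$, and the corresponding $r(z)$ by $r_k$. Put $\bar r_k=C_*\max_{k'\le k}r_{k'}$. Select the smallest $k$ such that
\begin{equation}\label{lepski}
\int\|\beta-m_{k'}\|^2\,\hat q^{\,k}_{j,z}(d\beta)\le4\bar r_{k'}\quad\text{for all grid values }k'\ge k,
\end{equation}
or the largest grid value if there is none.

\begin{corollary}\label{adapt}
Under Assumption S, with probability at least $1-(np)^{-2}$, the selected estimates satisfy $\mathcal R(z_l)\le C\omega\{z_l;h(s)+\log n\}^2$ for all $l$.
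\end{corollary}

\subsection{Continuous covariate-dependent model}
In this subsection $H=h(s)+\log n$.

\begin{corollary}\label{random}
Let Assumptions T and Z hold, with $B_1\ge1$ and $H\le n$. With probability at least $1-1/n$, for all $z\in[0,1]$,
\[
\omega(z;H)^2\asymp\min_{0\le a\le\nu}B_a^{2/(2a+1)}(H/n)^{2a/(2a+1)} .
\]
In particular, under Assumptions S and Z, with probability at least $1-2/n$,
\begin{equation}\label{rate}
\max_l\mathcal R(z_l)\le CR_n,\qquad R_n=\min\big\{s^{1/5}(H/n)^{4/5},\ (H/n)^{2/3}\big\}.
\end{equation}
If $\log n\le C\log p$, then $R_n$ is the minimax rate.
\end{corollary}

When $\log p\asymp\log n$, the rate \eqref{rate} is smaller than \eqref{old} by a factor of at least $n^{1/5}$, up to logarithms. Its second regime applies when $s^{3/2}H>n$. It tends to zero whenever $H=o(n)$, whereas \eqref{old} requires $s=o(n^{3/5})$. For $s=1$ and $n^{1/4}\ll\log p\ll n$, the expression \eqref{old} is of smaller order than $R_n$. No estimator can then satisfy it in Euclidean loss.

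To compare the two losses, we return to the original setting. Take $D=1$, write $\beta$ for $b$, and for each subject allow any covariate-dependent weights $0\le w_i\le n$ that are not all zero. Let $\tilde\beta$ minimize $\E\cL(\beta)$ subject to $\|\beta\|_0\le Cs$. With the likelihood ratio oriented as in their Lemma C.1, the loss of Dasgupta et al.\ is
\[
d_\alpha(\beta,\tilde\beta)=-\frac1{1-\alpha}\log\E\exp\Big[-\frac{\alpha}{2\sigma^2}\{\cL(\beta)-\cL(\tilde\beta)\}\Big],
\]
where $\E$ is conditional on the covariates. Their prior $p_0$ has $\cN(0,\sigma^2)$ slabs and gives each support $S$ mass at least $p^{-C\max(|S|,1)}$. Their estimate $\hat q_\alpha$ minimizes $\alpha\E_q\cL/(2\sigma^2)+\KL(q\|p_0)$ over the mean-field family.

\begin{proposition}\label{literal}
In this setting, assume only that the eigenvalues of $\Sigma(z)$ lie in $[1/\kappa,\kappa]$.

\noindent(a) With probability at least $1-2/(np)$, for all nodes and subjects,
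\[
\int\frac1n\,d_\alpha(\beta,\tilde\beta)\,\hat q_\alpha(d\beta)\le\frac{C}{1-\alpha}\,\frac{s\log(np)}n .
\]
(b) If $\Omega\equiv I$ and $\sigma=1$, then $\tilde\beta=0$ and
\[
d_\alpha(\beta,0)\le\frac{\|\beta\|^2}{2(1-\alpha)}\sum_i\alpha w_i(1-\alpha w_i).
\]
\end{proposition}

Part (a) disproves the conjecture as stated. Part (b) shows why a different loss is needed. Kernel weights of height $1/\tau$ have $\sum w_i\asymp n$ and $\sum w_i^2\asymp n/\tau$, so for small $\tau$ the loss is negative at every $\beta\ne0$. After any rescaling of these weights, the sum in (b) is at most $(\sum w_i)^2/(4\sum w_i^2)\asymp n\tau$. Hence $d_\alpha/n$ is at most of order $\tau\|\beta\|^2$.

The exponent $3/5$ is not a limitation of local constant fitting in Euclidean loss either.

\begin{proposition}\label{constant}
Let Assumptions S and Z hold with a Lipschitz density, and fix $\delta\in(0,1/2)$. Use $D=1$, Gaussian weights $w_i=\exp(-t_i^2/2)$, the bandwidth $\tau=H/(nR_n)$ and the prior \eqref{prior}. If $A$ is sufficiently large and $H\le cn$, then with probability at least $1-C/n$ we have $\mathcal R(z_l)\le CR_n$ for all $z_l\in[\delta,1-\delta]$.
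\end{proposition}

\subsection{Discrete covariate-dependent model}
The modulus also shows how much a rare covariate level can gain from common ones.

\begin{corollary}\label{discrete}
Under Assumption S, suppose that $n_0\ge1$ subjects have covariate $z$. Write $\omega=\omega(z;H)$.

\noindent(a) If all other covariates are at least a fixed distance from $z$, then $\omega^2\asymp\min\{1,H/n_0\}$.

\noindent(b) If the other covariates consist of $m$ copies of each of $z-\Delta$ and $z+\Delta$, then
\[
\omega^2\asymp\min\{1,\ H/n_0,\ H/m+\min(\Delta^2,s\Delta^4)\}.
\]
(c) If they consist of $2m$ copies of $z+\Delta$, then $\omega^2\asymp\min\{1,\ H/n_0,\ H/m+\Delta^2\}$.

\noindent The constants in (b) and (c) do not depend on $\Delta>0$.
\end{corollary}

The designs in (b) and (c) have the same distances from $z$, and hence the same weights under any symmetric kernel. Their risks can still differ by an unbounded factor. No formula based only on the number of subjects within each distance of $z$ can therefore describe the minimax risk.

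\section{Discussion}
For a scalar covariate, the difficulty of estimating a sparse varying graph reduces to the extremal problem \eqref{modulus}. Given the smoothness bounds, dimension and sparsity enter only through $s\log(ep/s)$. Neither the pseudo-likelihood nor the mean-field restriction costs more than a constant factor.

The procedure needs upper bounds on the eigenvalues and the derivatives. We have not optimized the constants or studied numerical performance, and we make no claim about the coverage of credible sets. The lemmas in Appendix C hold for any weights and basis satisfying their hypotheses, whatever the dimension of the covariate. The interpolation argument is one-dimensional, however, and we leave optimality for every multivariate design open.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Assumptions for the theoretical results}
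Throughout, $n,p\ge2$, $1\le s\le p-1$, $\kappa\ge2$, and $\nu\ge1$ is an integer. The numbers $B_0=1,B_1,\dots,B_\nu$ are positive, and $B_a/B_{a-1}$ is nondecreasing in $a$. They may depend on $n,p,s$.

\medskip\noindent{\bf Assumption T (True distribution).} Model \eqref{model} holds, and the eigenvalues of $\Sigma(z)$ lie in $[1/\kappa,\kappa]$. Each $\beta_j$ is $\nu$ times differentiable, with $\|\beta_j(z)\|_0\le s$ and $\|\beta_j^{(a)}(z)\|\le B_a$ for $1\le a\le\nu$ and all $z$.

\medskip\noindent{\bf Assumption S (The class of Dasgupta et al.).} The model, eigenvalue and sparsity conditions above hold. The operator norm of $\dot\Sigma(z)$ is bounded by a constant. The derivatives $\dot\beta_j(z)$ and $\ddot\beta_j(z)$ have $O(s)$ nonzero coordinates, each bounded by a constant.

\medskip\noindent{\bf Assumption Z (Random design).} The covariates are independent draws from a density on $[0,1]$ that is bounded away from zero and infinity.

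\medskip
Assumption S consists of their Assumptions T1--T3 and T5, without the sample size restrictions. We read their condition on $\dot\Sigma$ as an operator norm bound, which is how their proof uses it. Since $\dot\Omega=-\Omega\dot\Sigma\Omega$, it bounds $\|\dot\beta_j\|$. Hence Assumption S implies Assumption T with
\[
\nu=2,\qquad B_1=B,\qquad B_2=B^2\sqrt s
\]
for a constant $B\ge1$. These values are understood whenever Assumption S is in force. Assumption Z is used only in Section 4.2.

\subsection{Proofs of main theorems}
\paragraph{Notation and standard facts.} Put $\varphi(t)=(1-t^2)_+^{\nu+1}$ and
\[
Q(u)=\sum_iw_i(x_{i,-j}^\T u\psi_i)^2 .
\]
The function $h$ is increasing on $[0,p]$, so $H\ge\log(ep)$. It satisfies
\begin{equation}\label{hbound}
m\le h(m)\le s+mL\le H+mL,
\end{equation}
and $\binom{p-1}m\le e^{h(m)}$ for integer $m$. The residual $x_{ij}-x_{i,-j}^\T\beta_j(z_i)$ is Gaussian, is independent of $x_{i,-j}$, and has variance $1/\Omega_{jj}(z_i)$. Since $\{1+\|\beta_j(z)\|^2\}/\kappa\le1/\Omega_{jj}(z)\le\kappa$, we have $\|\beta_j(z)\|\le\kappa$.

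We use Lemma 1 of Laurent and Massart (2000). Let $Y=\sum v_i\chi_i^2$, with $v_i\ge0$ and independent $\chi^2_1$ variables. Each of $Y-\E Y$ and $\E Y-Y$ exceeds $2(x\sum v_i^2)^{1/2}+2x\max v_i$ with probability at most $e^{-x}$. In particular,
\begin{equation}\label{LM}
P\Big(Y>2\sum_iv_i+3x\max_iv_i\Big)\le e^{-x}.
\end{equation}

\subsubsection{Proof of Lemma \ref{window}}
Multiplying a monic polynomial by $t$ shows that $M_{a+1}\le M_a\le\sqrt n$. Projecting the complex roots of $P$ onto $[-1,1]$ does not increase $|P|$ on that interval. So $M_a^2$ is the minimum, over roots in the compact set $[-1,1]^a$, of a function that is jointly continuous in the roots and $\tau$. It is therefore continuous in $\tau>0$.

Let $\tau_a=B_{a-1}/B_a$ for $1\le a\le\nu$, with $\tau_0=\infty$ and $\tau_{\nu+1}=0$. This sequence is nonincreasing, so $B_D\tau^D=\min_aB_a\tau^a$ whenever $\tau_{D+1}\le\tau\le\tau_D$. Put $\Phi_a(\tau)=\{B_a\tau^aM_a(\tau)\}^2$, and extend $\Phi_\nu$ continuously by $\Phi_\nu(0)=0$. Let $D$ be the smallest index with $\Phi_D(\tau_{D+1})\le AH$.

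If $D=0$, take $\tau=\tau_1$. If $D\ge1$ and $\Phi_D(\tau_D)\le AH$, take $\tau=\tau_D$. Then $\epsilon^2M_{D-1}^2=\Phi_{D-1}(\tau_D)>AH$ by the minimality of $D$. In the remaining case, continuity gives a positive $\tau\in[\tau_{D+1},\tau_D]$ with $\Phi_D(\tau)=AH$, and $M_{D-1}\ge M_D$ gives \eqref{balance}. \qed

\subsubsection{Proof of Lemma \ref{formula}}
Suppose first that $D\ge1$. Since $M_{D-1}>0$, the measure $\sum_iw_i\delta_{t_i}$ has at least $D$ support points. For $a\le D$, its monic orthogonal polynomial $P_a$ therefore has $a$ simple roots in the convex hull of the support (Szeg\H o, 1975, Theorem 3.3.1). If there are exactly $D$ support points, they are the roots of $P_D$.

Let $g$ be a scalar or vector function on $[0,1]$ with $\|g^{(D)}\|\le B_D$ everywhere. Let $Ig$ be the polynomial of degree less than $D$ that interpolates $t\mapsto g(z+\tau t)$ at the roots of $P_D$. These roots correspond to points of $[0,1]$. The Lagrange remainder formula, applied to $v^\T g$ for unit vectors $v$, gives
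\begin{equation}\label{interp}
\|g(z+\tau t)-Ig(t)\|\le\epsilon|P_D(t)|\qquad\text{whenever }z+\tau t\in[0,1].
\end{equation}
If $g$ is feasible in \eqref{modulus}, it follows that
\[
\Big\{\sum_iw_i\,Ig(t_i)^2\Big\}^{1/2}\le\sqrt H+\epsilon M_D\le2\sqrt{AH}.
\]
Expand $Ig$ in the orthonormal basis $P_a/M_a$, $a<D$, and use \eqref{interp} at $t=0$. By the Cauchy--Schwarz inequality,
\[
|g(z)|\le2\Big\{AH\sum_{a<D}P_a(0)^2/M_a^2\Big\}^{1/2}+\epsilon|P_D(0)|\le\{5r(z)\}^{1/2}.
\]
If $D=0$, then $r(z)=1\ge\omega(z;H)^2$. This proves the first inequality.

For the second, let $\lambda_a=\sqrt{AH}/M_a$ for $a<D$ and $\lambda_D=\epsilon$. Define
\[
g_a(z+\tau t)=\lambda_aP_a(t)\varphi(t),\qquad 0\le a\le D.
\]
By \eqref{balance} and the monotonicity of $M_a$ in $a$, we have $\lambda_a\le\epsilon$ and $\lambda_a^2M_a^2\le AH$. Since $\varphi(t_i)^2\le w_i$, this gives $\sum_ig_a(z_i)^2\le AH$. The roots of $P_a$ lie in $[-1,1]$, so the derivatives of $P_a\varphi$ up to order $\nu$ are bounded in terms of $\nu$. Hence
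\[
\|g_a^{(m)}\|_\infty\le C\epsilon\tau^{-m}\le CB_m,\qquad 0\le m\le\nu .
\]
Thus $\pm g_a/(C\sqrt A)$ is feasible in \eqref{modulus}. The claim follows from $r(z)=\sum_{a\le D}g_a(z)^2$. \qed

\subsubsection{Proof of Theorem \ref{upper}}
If $D=0$, then $\mathcal R(z)\le\kappa^2=\kappa^2r(z)$. Let $D\ge1$ and fix $j$. We verify conditions (E1) and (E2) of Lemma \ref{vb}.

\emph{Leverage.} Since $\epsilon\le B_0=1$, \eqref{balance} gives $M_a^2\ge AH$ for all $a<D$. In particular $N\ge AH$. Also $|P_a|\le2^\nu$ on $[-1,1]$, so
\[
\ell:=\max_i\frac{w_i\|\psi_i\|^2}{N}\le\frac{\nu4^\nu}{AH}.
\]
For any given $C_1$ and all sufficiently large $A$, Lemma \ref{eigen} yields (E1) with probability at least $1-2e^{-5H}$.

\emph{Approximation.} Define $b^0$ by $b^0\psi=I\beta_j$. The interpolant is a linear combination of $D$ values of $\beta_j$, so $|b^0|_0\le\nu s$. Put $\rho_i=\beta_j(z_i)-b^0\psi_i$. By \eqref{interp},
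\[
\sum_iw_i\|\rho_i\|^2\le\epsilon^2M_D^2\le AH,\qquad \max_iw_i\|\rho_i\|^2\le4^\nu .
\]
Hence $N\|b^0\|^2=\sum_iw_i\|b^0\psi_i\|^2\le2\kappa^2N+2AH$, and $\|b^0\|\le C$. Let $e'_i=\sqrt{w_i}\,x_{i,-j}^\T\rho_i$. By \eqref{LM}, $\|e'\|^2\le CAH$ with probability at least $1-e^{-5H}$.

\emph{Noise.} We use a union bound over projections, as in Birg\'e and Massart (2001). Let $e_i=\sqrt{w_i}\{x_{ij}-x_{i,-j}^\T\beta_j(z_i)\}$. Given the predictors, these are independent centered Gaussians with variances at most $\kappa$. For a set $S$ of rows, let $\Pi_S$ project onto the space of vectors $(\sqrt{w_i}\,x_{i,-j}^\T u\psi_i)_{i\le n}$ with $u$ supported on $S$. Its rank is at most $D|S|$. Apply \eqref{LM} with $x=2h(|S|)+5H$ and use \eqref{hbound}. This gives
\[
\|\Pi_Se\|^2\le C(|S|L+H)\quad\text{for all }S,
\]
except with probability $\sum_{m\ge1}e^{-m-5H}\le e^{-5H}$. If $u$ has row support $S$, then
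\begin{align*}
\cL(b^0+u)-\cL(b^0)&\ge Q(u)-2(\|\Pi_Se\|+\|e'\|)Q(u)^{1/2}\\
&\ge\tfrac12Q(u)-4\|\Pi_Se\|^2-4\|e'\|^2 .
\end{align*}
So (E2) holds with a constant $C_0$ that does not depend on $A$.

\emph{Conclusion.} Take the constant $C_1$ that Lemma \ref{vb} assigns to $C_0$, and then take $A_0$ large. The lemma gives $\sum_k\gamma_k\le CH/L$ and $\E_{\hat q}\|b-b^0\|^2\le CAH/N$. By \eqref{interp} at $t=0$,
\[
\E_{\hat q}\|b\psi(0)-\beta_j(z)\|^2\le CAH\frac{\|\psi(0)\|^2}N+2\epsilon^2P_D(0)^2\le C_*r(z).
\]
The total failure probability over all nodes is at most $4pe^{-5H}\le e^{-3H}$. Lemma \ref{formula} and a union bound over subjects complete the proof. \qed

\subsubsection{Proof of Theorem \ref{lower}}
We begin with the Gilbert--Varshamov construction. Among the coordinates other than $j$, take $s$ disjoint blocks of size $\lfloor(p-1)/s\rfloor$. Consider the unit vectors with one entry $\pm s^{-1/2}$ in each block and zeros elsewhere. They are words of length $s$ over an alphabet of size
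\[
m=2\lfloor(p-1)/s\rfloor\ge\max(2,p/s).
\]
A Hamming ball of radius $s/8$ contains at most $(8em)^{s/8}\le m^{3s/4}$ words. Greedy selection therefore gives $J\ge m^{s/4}$ vectors at mutual Euclidean distance at least $1/2$. Here $J\ge2$, and $\log J\ge h(s)/12$ because $ep/s\le m^3$.

Choose $g$ feasible in \eqref{modulus} with $H=h(s)$, such that $g(z)\ge\omega\{z;h(s)\}/2$. Let $\eta=1/50$. For each selected vector $v$, and for $v=0$, put
\[
\Omega_v(z')=I-\eta g(z')(\mathbf e_jv^\T+v\mathbf e_j^\T),
\]
where $\mathbf e_j$ is the $j$th coordinate vector. The eigenvalues lie in $[1-\eta,1+\eta]$. We have $\beta_j=\eta gv$, and every other node $k$ has at most one nonzero coefficient, equal to $\eta gv_k$. So Assumption T holds.

With $y_i=\eta g(z_i)$, the laws $\mathbb P_v$ of the data satisfy, for $v\ne0$,
\[
\KL(\mathbb P_v\|\mathbb P_0)=\sum_i\Big\{\frac{y_i^2}{1-y_i^2}+\frac12\log(1-y_i^2)\Big\}\le2\eta^2h(s)\le\frac{\log J}{100}.
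\]
The $J+1$ values of $\beta_j(z)$ are at least $\eta g(z)/2$ apart. Under this divergence bound, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the separation, under some hypothesis, with probability at least
\[
\frac{\sqrt J}{1+\sqrt J}\Big\{1-\frac2{100}-\Big(\frac{2}{100\log J}\Big)^{1/2}\Big\}>\frac25 .
\]
This proves the first claim.

If $B_1=B$ and $B_2=B^2\sqrt s$, the derivatives of the coefficient vectors above are $s$-sparse, with coordinates at most $\eta B^2$ in absolute value. Also $\|\dot\Sigma_v\|_{\rm op}\le4\eta B$. So Assumption S holds once $\eta$ is small enough relative to its constants. \qed

\subsubsection{Proof of Corollary \ref{adapt}}
Let $k^*\in[s,2s]$ be a grid value. Assumption T holds for every grid value $k\ge k^*$, and there are at most $p$ of these. By Theorem \ref{upper}, except with probability $np(np)^{-3}$, each such $\hat q^{\,k}_{j,z_l}$ has risk at most $\bar r_k$. Its mean then has squared error at most $\bar r_k$ as well.

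On this event $k^*$ satisfies \eqref{lepski}, so the selected value is at most $k^*$. Applying \eqref{lepski} with $k'=k^*$ bounds the selected risk by $10\bar r_{k^*}$. The modulus increases with $B_2$ and $H$, and doubling both $B_2^2$ and $H$ at most doubles $\omega^2$. Since $h(k^*)\le2h(s)$, Lemma \ref{formula} gives the result. \qed

\subsubsection{Proof of Corollary \ref{random}}
Apply Bernstein's inequality to the intervals with endpoints in $\{0,1/n,\dots,1\}$. With probability at least $1-1/n$, every subinterval of $[0,1]$ of length $y$ contains between $cny-C\log n$ and $C(ny+\log n)$ covariates.

Let $R\le1$ be the minimum in the statement, and put
\[
\tau=\frac H{nR}=\max_a\Big(\frac H{nB_a^2}\Big)^{1/(2a+1)}\le1 .
\]
Then $R=\min_a(B_a\tau^a)^2$ and $n\tau\ge R^{-1}\log n$. The function $c\sqrt R\,\varphi\{(\cdot-z)/\tau\}$ is feasible in \eqref{modulus}, so $\omega^2\ge cR$.

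For the converse we may assume that $R$ is below a small constant, because $\omega\le1$. Then $\sqrt R=B_a\tau^a$ for some $a\ge1$. Take a subinterval of $[0,1]$ of length $\tau/2$ with endpoint $z$, and cut it into $2a$ equal pieces. Each piece contains at least $cn\tau$ covariates. For any feasible $g$, each piece therefore contains a point at which $g^2\le H/(cn\tau)=R/c$. Interpolate $g$ at such points in alternate pieces. These $a$ nodes are at least $\tau/(4a)$ apart, so the Lagrange basis is bounded at $z$, and
\[
|g(z)|\le C\sqrt R+B_a\tau^a\le C\sqrt R .
\]
The remaining claims follow from Theorems \ref{upper} and \ref{lower}, together with $\omega(z;CH)^2\le C\omega(z;H)^2$ for $C\ge1$. \qed

\subsubsection{Proof of Proposition \ref{literal}}
(a) Put $Z(\beta)=\alpha\{\cL(\beta)-\cL(\tilde\beta)\}/(2\sigma^2)$. We use the variational inequality of Yang et al.\ (2020), as do Dasgupta et al., but with a different comparison measure. The definition of $d_\alpha$ gives $\E\int e^{(1-\alpha)d_\alpha-Z}dp_0\le1$. By Markov's inequality, with probability at least $1-1/(np)$ this integral is at most $(np)^2$ for all nodes and subjects. Now use $\int f\,dq\le\KL(q\|p_0)+\log\int e^fdp_0$ and the optimality of $\hat q_\alpha$. For every mean-field $q$,
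\[
(1-\alpha)\int d_\alpha\,d\hat q_\alpha\le\E_qZ+\KL(q\|p_0)+2\log(np).
\]
Let $q$ have factors $\cN\{\tilde\beta_k,(np)^{-3}\}$ on the support of $\tilde\beta$ and $\delta_0$ elsewhere. Its mean is $\tilde\beta$, so the linear part of $Z$ integrates to zero, and
\[
\E_qZ\le Cn(np)^{-3}\sum_i\|x_i\|^2 .
\]
By Markov's inequality the right side is at most $C$, except with probability $1/(np)$. Next, $N(1+\|\tilde\beta\|^2)/\kappa\le\E\cL(\tilde\beta)\le\E\cL(0)\le\kappa N$, so $\|\tilde\beta\|\le\kappa$. The formula for the divergence between Gaussians then gives $\KL(q\|p_0)\le Cs\log(np)$.

(b) Here $\E\cL(\beta)=N(1+\|\beta\|^2)$, so $\tilde\beta=0$. Integrating out the responses gives
\[
\E e^{-Z}=\E\exp\Big\{-\frac12\sum_i\alpha w_i(1-\alpha w_i)(x_{i,-j}^\T\beta)^2\Big\}.
\]
The claim follows from Jensen's inequality. \qed

\subsubsection{Proof of Proposition \ref{constant}}
We have $\tau\le1$ and $R_n=\min(\tau^2,s\tau^4)$. The ratio $n\tau/H=1/R_n$ is as large as needed when $c$ is small.

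Condition on $z_l=z\in[\delta,1-\delta]$. The density $f$, extended by zero, satisfies $|f(z+\tau t)-f(z)|\le C\tau|t|$ for all real $t$. For $i\ne l$, the variables $w_i$, $w_it_i$ and $w_it_i^2$ are bounded and have second moments $O(\tau)$. Their means are of order $\tau$, $O(\tau^2)$ and $O(\tau)$, respectively. Bernstein's inequality gives, with probability at least $1-C/n^2$,
\[
N\asymp n\tau,\qquad\sum_iw_it_i^2\le CN,\qquad\Big|\sum_iw_it_i\Big|\le C(N\tau+\sqrt{N\log n}).
\]
Condition on such covariates. Then $N\ge AH$ and $\ell=1/N$, and Lemma \ref{eigen} gives (E1).

For (E2), take $b^0=\beta_j(z)$ and $\xi=\sum_iw_i(x_{ij}-x_{i,-j}^\T b^0)x_{i,-j}$. Then $\cL(b^0+u)-\cL(b^0)=Q(u)-2u^\T\xi$, and
\[
\E\xi=\sum_iw_i\,\Sigma_{-j,-j}(z_i)\{\beta_j(z_i)-\beta_j(z)\}.
\]
The vector multiplying $w_i$ has norm $O(\tau|t_i|)$. It also differs from $\tau t_i\Sigma_{-j,-j}(z)\dot\beta_j(z)$ by a vector of norm $O(\sqrt s\,\tau^2t_i^2)$. Taking the better of the two resulting bounds,
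\[
\|\E\xi\|\le C(N\sqrt{R_n}+\sqrt{N\log n})\le C\sqrt{NH}.
\]
For a unit vector $u$, the variable $u^\T\xi$ is a weighted sum of independent products of Gaussians with bounded variances. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives $|u^\T(\xi-\E\xi)|\le C\sqrt{Nx}$ with probability at least $1-2e^{-x}$, for $x\le N$. The nets and union bound in the proof of Lemma \ref{eigen} then give
\[
|u^\T\xi|\le C\{N(|u|_0L+H)\}^{1/2}\|u\|\qquad\text{whenever }|u|_0L\le c_1N,
\]
except with probability $2e^{-5H}$. For these $u$ we have $Q(u)\ge N\|u\|^2/(2\kappa)$, and (E2) follows.

For all other $u$, the Cauchy--Schwarz inequality gives $2|u^\T\xi|\le Q(u)/2+2\cL(b^0)$. By \eqref{LM}, $\cL(b^0)\le CN\le C|u|_0L$ except with probability $e^{-5H}$. So (E2) holds for every $u$, with a constant that does not depend on $A$. Lemma \ref{vb} bounds the risk by $CAH/N\le CR_n$, and a union bound over $j$ and $l$ finishes the proof. \qed

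\subsubsection{Proof of Corollary \ref{discrete}}
Every feasible $g$ has $g(z)^2\le\min(1,H/n_0)$. In (a), a multiple of a bump of fixed width gives the reverse inequality up to a constant.

In (b) and (c), $|g|\le\sqrt{H/m}$ at the other levels. The upper bounds follow from
\[
|g(z)-g(z+\Delta)|\le B_1\Delta,\qquad|2g(z)-g(z-\Delta)-g(z+\Delta)|\le B_2\Delta^2,
\]
where the second inequality is used only in (b).

For the lower bounds, the constant function $\min\{1,H/(n_0+2m)\}^{1/2}$ is feasible in both cases. In (b), so is
\[
c\min(\Delta,\sqrt s\Delta^2,\sqrt{H/n_0})\,\varphi\{(\cdot-z)/\Delta\}.
\]
In (c), so is the affine function $\min(1,\Delta^{-1}\sqrt{H/n_0})(z+\Delta-\cdot)$. In each case the larger of the two values at $z$ has the stated order. \qed

\subsection{Auxiliary results}
In this appendix, $w_i\in[0,1]$ and $\psi_i\in\mathbb R^D$ are any nonrandom weights and vectors with $1\le D\le\nu$ and $\sum_iw_i\psi_i\psi_i^\T=NI$, where $N=\sum_iw_i>0$. Put $\ell=\max_iw_i\|\psi_i\|^2/N$.

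\begin{lemma}\label{eigen}
There is $c_1>0$ such that, if $H\le c_1/\ell$, then with probability at least $1-2e^{-5H}$,
\begin{equation}\label{RE}
\frac N{2\kappa}\|u\|^2\le Q(u)\le2\kappa N\|u\|^2
\end{equation}
for all $u$ with $|u|_0L\le c_1/\ell$.
\end{lemma}

\begin{proof}
For $\|u\|=1$, we can write $Q(u)=\sum v_i\chi_i^2$ with $N/\kappa\le\sum v_i\le\kappa N$ and $\max v_i\le\kappa\ell N$. Hence
\[
|Q(u)-\E Q(u)|\le2\kappa N(\sqrt{\ell x}+\ell x)
\]
with probability at least $1-2e^{-x}$.

For each support of size $m$ with $mL\le c_1/\ell$, take a $1/4$-net of its unit sphere with at most $9^{Dm}$ points. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on the net (Vershynin, 2018, Sections 4.2 and 4.4). For each $m$, the nets contain at most $e^{(1+3D)h(m)}$ points in total.

Take $x=(2+3D)h(m)+5H$. The total failure probability is at most $2e^{-5H}\sum_{m\ge1}e^{-m}\le2e^{-5H}$. By \eqref{hbound}, $\ell x\le Cc_1$. For small $c_1$ we thus have $\ell x\le1$, and the deviation on each sphere is at most $N/(2\kappa)$.
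\end{proof}

The next lemma is deterministic. Comparing the objective with its value at a sparse Gaussian measure is a standard device (Yang et al., 2020; Ray and Szab\'o, 2022). Here it is arranged so that no $\log N$ term remains and \eqref{RE} is needed only for sparse matrices.

\begin{lemma}\label{vb}
For every $C_0$ there are constants $C_1,A_1,C$, depending only on $C_0,\kappa,\nu,\sigma,\sigma_\beta$, with the following property. Suppose that $A\ge A_1$, $N\ge AH$, and

\noindent{\rm(E1)} \eqref{RE} holds whenever $|u|_0L\le C_1H$;

\noindent{\rm(E2)} there is $b^0$ with $|b^0|_0\le\nu s$ and $\|b^0\|\le C_0$ such that, for all $u$,
\[
\cL(b^0+u)-\cL(b^0)\ge\tfrac12Q(u)-C_0(|u|_0L+AH).
\]
Then every variational estimate satisfies $\E_{\hat q}\|b-b^0\|^2\le CAH/N$ and $\sum_k\gamma_k\le CH/L$.
\end{lemma}

\begin{proof}
Take $C_1\ge2\lceil257\kappa^4\rceil\nu$, so that \eqref{RE} applies to matrices with at most $2K$ nonzero rows. The constants $C$ below depend on neither $A$ nor $C_1$.

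\emph{Step 1: the starting value.} We follow the thresholding argument of Liu and Barber (2020). Put $\Lambda=2\kappa N$ and $\theta=1/(4\kappa^2)$. For an iterate $b$ of \eqref{iht}, let $v=b-\nabla\cL(b)/(2\Lambda)$ and $b^+=\mathcal T_Kv$. The function
\[
U(b')=\cL(b)+\langle\nabla\cL(b),b'-b\rangle+\Lambda\|b'-b\|^2
\]
equals $\Lambda\|b'-v\|^2$ plus a constant. So $b^+$ minimizes it subject to $|b'|_0\le K$. By \eqref{RE},
\[
\cL(b^+)\le U(b^+)\le\cL(b),\qquad U(b^0)\le\cL(b^0)+(1-\theta)\Lambda\|b-b^0\|^2 .
\]
Moreover,
\[
U(b^+)-U(b^0)=\Lambda\{2\langle v-b^+,b^0-b^+\rangle-\|b^+-b^0\|^2\}.
\]
If $K=p-1$, the inner product is zero. Otherwise let $y$ be the smallest norm of a retained row. The inner product is at most $y\sqrt{\nu s}\,\|b^+-b^0\|$, and $\|b^+-b^0\|\ge y\sqrt{K-\nu s}$. By the choice of $K$, it is therefore at most $(\theta/4)\|b^+-b^0\|^2$. In both cases,
\[
\cL(b^+)-\cL(b^0)\le\Lambda\{(1-\theta)\|b-b^0\|^2-(1-\theta/2)\|b^+-b^0\|^2\}.
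\]
If some iterate has $\cL\le\cL(b^0)$, then so does the last. If none does, each step multiplies the squared distance to $b^0$ by at most $1-\theta/2$. Either way,
\[
\cL(b^1)-\cL(b^0)\le\Lambda e^{-\theta(T-1)/2}\|b^0\|^2\le2\kappa C_0^2 .
\]
Now (E1) and (E2) give $N\|b^1-b^0\|^2\le CAH\le CN$, so $\|b^1\|\le C$.

\emph{Step 2: the objective.} By \eqref{RE}, the eigenvalues of each $G_k$ lie in $[N/(2\kappa),2\kappa N]$. The divergence of $\cN(\mu_k,S_k)$ from the prior slab is
\[
\frac{\|\mu_k\|^2}{2\sigma^2\sigma_\beta^2}+\frac12\big\{\log\det(I+\sigma_\beta^2G_k)+\operatorname{tr}(I+\sigma_\beta^2G_k)^{-1}-D\big\},
\]
and the second term is within $C$ of $\frac D2\log N$.

Let $\bar m=\sum_k\gamma_k$, and let $\mathrm{Ent}(\gamma)$ be the sum of the Bernoulli entropies. By concavity and \eqref{hbound},
\[
\mathrm{Ent}(\gamma)\le\sum_k\gamma_k\log(e/\gamma_k)\le h(\bar m)\le H+\bar mL .
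\]
Put $\tilde F=F+(p-1)\log(1-\pi)-\cL(b^0)/(2\sigma^2)$. By \eqref{prior} the $\log N$ terms cancel, leaving
\[
\tilde F(q)=\frac{\E_q\cL(b)-\cL(b^0)}{2\sigma^2}+AL\bar m-\mathrm{Ent}(\gamma)+\sum_k\frac{\gamma_k\|\mu_k\|^2}{2\sigma^2\sigma_\beta^2}+O(\bar m).
\]
Since $\operatorname{tr}(G_kS_k)\le\sigma^2D$, we have $\E_{q^1}\cL\le\cL(b^1)+\sigma^2DK$. Step 1 and $KL\le CH$ then give $\tilde F(q^1)\le CAH$. On the other hand, (E2) and $|b-b^0|_0\le|b|_0+\nu s$ give, for every $q$,
\[
\tilde F(q)\ge\frac{\E_qQ(b-b^0)}{4\sigma^2}+(A-C)L\bar m-CAH .
\]
For large $A$, the inequality $\tilde F(\hat q)\le\tilde F(q^1)$ thus implies
\begin{equation}\label{pred}
\E_{\hat q}Q(b-b^0)\le CAH,\qquad\bar mL\le CH .
\end{equation}

\emph{Step 3: the Euclidean risk.} Let $\bar b=\E_{\hat q}b$ and $V=\E_{\hat q}\|b-\bar b\|^2$. The rows are independent under $\hat q$, so
\[
\E_{\hat q}Q(b-b^0)=Q(\bar b-b^0)+\sum_k\operatorname{tr}\{G_k\operatorname{Cov}(b_k)\}\ge\frac{NV}{2\kappa}.
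\]
Hence $V\le CAH/N$.

The mean $\bar b$ need not be sparse, so we compare it with a sparse draw. By three applications of Markov's inequality under $\hat q$, there is a matrix $b'$ with
\[
|b'|_0\le4\bar m,\qquad\|b'-\bar b\|^2\le4V,\qquad Q(b'-b^0)\le4\E_{\hat q}Q(b-b^0).
\]
By \eqref{pred}, $|b'-b^0|_0L\le CH$. We choose $C_1$ to be at least this constant. Then \eqref{RE} gives $\|b'-b^0\|^2\le CAH/N$, and
\[
\E_{\hat q}\|b-b^0\|^2=V+\|\bar b-b^0\|^2\le9V+2\|b'-b^0\|^2\le CAH/N.\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.

Bodelet, J., La Vecchia, D., Lederer, J. and Ch\'en, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Carbonetto, P. and Stephens, M. (2012). Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. \emph{Bayesian Anal.} 7, 73--108.

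Chen, X. and He, Y. (2018). Inference of high-dimensional linear models with time-varying coefficients. \emph{Statist. Sinica} 28, 255--276.

Dasgupta, S., Zhao, P., Helwig, J., Ghosh, P., Pati, D. and Mallick, B. K. (2023). An approximate Bayesian approach to covariate-dependent graphical modeling. arXiv:2303.08979.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.

Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14, 1--27.

Ghosh, S., Bhogale, S. and Deshpande, S. K. (2025). Fitting sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles. arXiv:2510.08204.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Adv. Neural Inf. Process. Syst.} 27.

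Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. \emph{Ann. Statist.} 43, 1273--1299.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Lee, E. R. and Mammen, E. (2016). Local linear smoothing for sparse high dimensional varying coefficient models. \emph{Electron. J. Stat.} 10, 855--894.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Lin, J., Zhang, Y. and Michailidis, G. (2025). Covariate-dependent graphical model estimation via neural networks with statistical guarantees. arXiv:2504.16356.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference} 9, 899--933.

Lu, J., Kolar, M. and Liu, H. (2018). Post-regularization inference for time-varying nonparanormal graphical models. \emph{J. Mach. Learn. Res.} 18. arXiv:1512.08298.

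Ray, K. and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{J. Amer. Statist. Assoc.} 117, 1270--1281.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. \emph{Ann. Statist.} 26, 1356--1378.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J. and Kolar, M. (2014). Inference for sparse conditional precision matrices. arXiv:1412.7638.

Yang, Y., Pati, D. and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. \emph{Ann. Statist.} 48, 886--905.

Zhou, S., Lafferty, J. and Wasserman, L. (2010). Time varying undirected graphs. \emph{Mach. Learn.} 80, 295--319.

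\endgroup
\end{document}
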